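# A minimax theorem for fixed signals and the typical enemies of weak Besov balls

Claude

*Autonomous unpublished manuscript*

**Summary**

The least favorable priors of the minimax Bayes method change with the noise level, whereas maxisets describe the risk at a signal that stays fixed. We prove that the method is nevertheless exact for fixed signals. Consider the white noise model with quadratic loss, any analytic class covered by countably many compact sets, and any Borel criterion bearing on the first order asymptotics of the risk. Then either one procedure meets the criterion at every signal of the class, or there is one prior, free of the noise level, under which every procedure fails almost surely. No constant is lost in this alternative. We also bound the value of the problem on both sides by a purely metric quantity. For weak Besov balls of the critical zone, we compute the exact risk that a fixed signal can force at all small noise levels. It is attained by a Pareto prior, and all the worst signals of an optimal thresholding rule have Pareto distributed coefficients. For strong Besov balls the corresponding constant is zero.

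**Keywords:** capacity, individual rates, least favorable priors, maxisets, minimax theorem, Pareto distributions, weak Besov spaces.

## 1 Introduction

The minimax Bayes method of Pinsker (1980) evaluates a minimax risk by finding a least favorable prior. Rivoirard (2006) applied it to weak Besov balls, building on the work of Johnstone (1994) on weak $l_p$ balls. His motivation was that weak Besov spaces are the maxisets of thresholding rules (Cohen *et al.* (2001)). He found that weak and strong Besov balls have the same minimax rate, and he proposed sample paths of truncated Pareto priors as pictures of the 'typical enemies' of classical procedures.

This programme leaves a basic question open. A maxiset concerns one signal observed at smaller and smaller noise levels. A least favorable prior is rebuilt for each noise level, and its sample paths may become easy to estimate when the noise decreases. The difference matters: on a Sobolev ball, one procedure beats the minimax rate at every fixed signal (Brown, Low and Zhao (1997); see Zhang (2005) for Besov balls). So, if no procedure achieves a given performance at all the signals of a class, is there always a single prior that is responsible?

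Our main result, Theorem 1, gives a positive answer, with exact constants. It needs no convexity, symmetry or entropy bound. Performance may be measured by the upper limit of the normalized risk, as for maxisets, by its lower limit, by an average over noise levels, or by comparison with an oracle. Consequently, *a performance that can be achieved almost surely under each prior separately can be achieved at every signal by a single procedure*. The classical minimax theorems do not apply, since these payoffs depend only on the tail of the risk sequence and are in general neither convex nor semicontinuous.

Lower bounds at fixed parameters have a long history. Le Cam (1953) showed that sets of superefficiency are negligible in parametric models, and Barron and Hengartner (1998) gave information theoretic versions of this fact, including nonparametric ones. Birgé (1986), Antos and Lugosi (1998) and Györfi *et al.* (2002, Chapter 3) built parameters that are hard for infinitely many sample sizes. Fraysse (2013) studied prevalent signals of Besov spaces for particular families of procedures. In classification, Bousquet *et al.* (2021) and Hanneke and Moran (2026) characterized the possible rates at fixed distributions. For sequential prediction, Ryabko (2020) proved that the best worst-case asymptotic loss is attained by a mixture. To our knowledge, no earlier result shows that lower bounds from one fixed prior are always exact.

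The second question is how to read the value from the geometry of the class. Theorem 2 does this up to universal constants, through the way a prior spreads its mass around each signal.

The third question is to find the enemies of weak Besov balls that remain hard at all small noise levels. Theorem 3 gives their exact difficulty in the critical zone and shows that the Pareto law is forced. It separates weak from strong balls, which the minimax rate does not.

Section 2 presents the model and section 3 the criteria. The results are stated in section 4. Theorems 1 and 2 are proved in section 5, and Theorem 3 in section 6.

## 2 Model and weak Besov balls

### 2.1 The white noise model

We identify a signal $f$ with the sequence $(\beta_{jk})\in l_2$ of its wavelet coefficients, where $j\ge0$ and $1\le k\le 2^j$. At level $n$ we observe

$$y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad \varepsilon=n^{-1/2},\qquad z_{jk}\overset{iid}{\sim}\mathcal N(0,1).$$

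The risk of an estimator $d$ is $R_n(d,f)=\mathbb E_f\|d-f\|^2$. It is lower semicontinuous in $f$, and we only consider estimators for which it is finite. A *procedure* $\hat f=(\hat f_n)_{n\ge1}$ consists of one estimator for each level. Its risk sequence at $f$ is $R(\hat f,f)=(R_n(\hat f_n,f))_n$.

We realize all levels together by setting $X_t=tf+W_t$, where $W$ has independent Brownian coordinates. The likelihood is

$$L_t(g)=\exp\left(\langle g,X_t\rangle-t\|g\|^2/2\right).$$

The observation $y=X_n/n$ is sufficient for $(X_t)_{t\le n}$. Hence, conditioning on $X_n$ turns a function of this path into an estimator at level $n$, without increasing the risk.

### 2.2 Weak Besov balls

Let $N(j,\lambda)$ be the number of indices $k$ such that $|\beta_{jk}|>\lambda$. The ball $\mathcal{WB}_{s,p,q}(C)$ is defined by

$$\lambda^q\sum_j2^{jq(s+\frac12-\frac1p)}N(j,\lambda)^{q/p}\le C^q\qquad\text{for all }\lambda>0 .$$

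The strong ball $\mathcal B_{s,p,q}(C)$ is obtained by replacing $\lambda^pN(j,\lambda)$ with $\sum_k|\beta_{jk}|^p$.

For quadratic loss and $s>0$, the regular zone is $s>1/p-1/2$ and the critical zone is $s=1/p-1/2$. In the critical zone we follow Rivoirard (2006) and add a little smoothness:

$$\Theta_*=\mathcal{WB}_{s,p,q}(C)\cap\Big\{f:\ \sum_k\beta_{jk}^2\le C^22^{-2j\eta}\ \text{ for all }j\Big\},\qquad 0<\eta<s .$$

This set is compact in $l_2$.

## 3 Criteria and minimax values for fixed signals

A *class* is a nonempty analytic (for instance Borel) subset $\Theta$ of $l_2$ that is contained in a countable union of compact sets. A *prior on* $\Theta$ is a probability measure carried by a compact subset of $\Theta$. Priors never depend on $n$.

The covering condition is satisfied by every maxiset $\{f:R_n(\hat f_n,f)=O(r_n)\}$ with $r_n\to0$. Indeed, the set of signals with $\|f\|\le B$ and $R_n(\hat f_n,f)\le Br_n$ for all $n$ is closed, and it is totally bounded by Fano's lemma.

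For $u,v\in[0,\infty)^{\mathbb N}$, we write $u\preceq v$ if there is $K>0$ such that, for all large $n$,

$$u_n\le v_m+K\frac{\log^2n}{n}\qquad\text{whenever}\qquad \frac n2\le m\le n-\frac{Kn}{\log n}. \tag{1}$$

Thus $u$ is at least as good as $v$, up to a vanishing fraction of the data and a nearly parametric term.

**Definition 1.** *A criterion is a Borel map $\Phi:l_2\times[0,\infty)^{\mathbb N}\to[0,\infty]$ such that $u\preceq v$ implies $\Phi(f,u)\le\Phi(f,v)$. Its value on a class $\Theta$ is*

$$V(\Theta,\Phi)=\inf_{\hat f}\ \sup_{f\in\Theta}\ \Phi\big(f,R(\hat f,f)\big).$$

Let $r_n$ be a regularly varying rate with $nr_n/\log^2n\to\infty$. The main examples are

$$\overline\Phi(u)=\limsup_n\frac{u_n}{r_n},\qquad \widetilde\Phi(u)=\limsup_{T\to\infty}\frac1{\log T}\sum_{2\le n\le T}\frac{u_n}{nr_n},\qquad \underline\Phi(u)=\liminf_n\frac{u_n}{r_n}.$$

The first and the last are criteria because $r_m\sim r_n$ when $m\sim n$. For the second, average (1) over $(1-2\delta)n\le m\le(1-\delta)n$ and exchange the sums. This gives $\widetilde\Phi(u)\le(1+O(\delta))\widetilde\Phi(v)$ for every small $\delta>0$.

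The criterion $\overline\Phi$ corresponds to maxisets, while $\underline\Phi$ measures the risk that persists at all small noise levels. In each example the rate may depend on $f$ in a Borel way, which covers adaptive rates and oracle benchmarks.

## 4 Results and discussions

### 4.1 Notations and technical tools

Set $n^-=n-n/\log n$. For a prior $\pi$, let $\bar f_t$ be the posterior mean given $X_t$. The *Bayes procedure* $\hat f^\pi$ averages it over a short range of noise levels:

$$\hat f^\pi_n=\mathbb E\Big[\frac1{n-n^-}\int_{n^-}^n\bar f_t\,dt\ \Big|\ X_n\Big].$$

Here and below, formulas involving $n^-$ are used for $n\ge8$, and the first estimators are set to $0$. We also define

$$\psi_t(f)=-\log\int e^{-t\|g-f\|^2}d\pi(g),\qquad G_t(\pi,f)=\frac{\partial\psi_t(f)}{\partial t}=\frac{\int\|g-f\|^2e^{-t\|g-f\|^2}d\pi(g)}{\int e^{-t\|g-f\|^2}d\pi(g)} .$$

Since $\psi_t$ is concave in $t$, $G_t$ is nonincreasing.

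### 4.2 Main results and comments

**Theorem 1.** *For every class $\Theta$ and every criterion $\Phi$,*

$$V(\Theta,\Phi)=\sup_\pi\ \inf_{\hat f}\int\Phi\big(f,R(\hat f,f)\big)d\pi(f)=\sup_\pi\int\Phi\big(f,R(\hat f^\pi,f)\big)d\pi(f),$$

*where $\pi$ ranges over the priors on $\Theta$. The infimum defining $V(\Theta,\Phi)$ is attained. Moreover, for every $c<V(\Theta,\Phi)$ there is a prior $\pi$ on $\Theta$ such that every procedure satisfies*

$$\Phi\big(f,R(\hat f,f)\big)>c\qquad\text{for }\pi\text{-almost every }f. \tag{2}$$

An exceptional set depending on the procedure is unavoidable in (2), because a constant procedure has zero risk at one signal. Taking for $\Phi$ the indicator of $\{\overline\Phi=\infty\}$ characterizes the subsets of maxisets.

**Corollary 1.** *Let $r_n$ be as in section 3. A class $\Theta$ is contained in the maxiset of some procedure for the rate $r_n$ if and only if every prior $\pi$ on $\Theta$ gives mass one to the maxiset of its own Bayes procedure.*

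The next result removes the observations from the problem.

**Theorem 2.** *Let $\pi$ be a prior.*

1. *There is a procedure such that $R_n(\hat f_n,f)\le3G_{n/16}(\pi,f)$ for all $n$ and all $f$.*
2. *For every procedure and $\pi$-almost every $f$, we have $R_n(\hat f_n,f)\ge\frac18G_n(\pi,f)-\frac{\log n}{2n}$ for all large $n$.*

*Consequently, for every class and every criterion,*

$$\sup_\pi\ \operatorname*{ess\,inf}_{f\sim\pi}\Phi\Big(f,\big(\tfrac18G_n(\pi,f)\big)_n\Big)\le V(\Theta,\Phi)\le\sup_\pi\ \operatorname*{ess\,inf}_{f\sim\pi}\Phi\Big(f,\big(3G_{n/16}(\pi,f)\big)_n\Big). \tag{3}$$

For the three criteria of section 3, the two bounds differ by at most a universal factor. There is an analogy with dimension theory. Minimax risks are governed by covering numbers, as the box dimension is. For $\overline\Phi$ and $\underline\Phi$, formula (3) parallels the descriptions of the packing and Hausdorff dimensions by local dimensions of measures.

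As an illustration, let the $\beta_{jk}$ equal $\pm c_j$ with independent symmetric signs, where $c_j=c2^{-j(s+1/2)}$. For small $c$ this prior is carried by $\mathcal{WB}_{s,p,q}(C)$, and on its support

$$G_n(\pi,f)=\sum_j\frac{2^{j+2}c_j^2}{1+e^{4nc_j^2}}\asymp n^{-2s/(2s+1)} .$$

So, in the regular zone, fixed signals force the minimax rate at all small noise levels.

### 4.3 The typical enemies of weak Besov balls

We now turn to the critical zone, with $0<p<2$, $s=1/p-1/2$ and $p\le q<\infty$. We set

$$\alpha=1-\frac p2,\quad\theta=1-\frac pq,\quad\rho=\frac s\eta,\quad j_\lambda=p\log_2\frac1\lambda,\quad\chi(x)=\big(\min(x,\rho)-1\big)_+^\alpha ,$$

and, with the convention $0^0=1$,

$$r_n=C^p\Big(\frac{p\log n}n\Big)^\alpha j_\varepsilon^\theta,\qquad\kappa=\|\chi\|_{L_{1/\theta}[1,\rho]}=(\rho-1)^{\alpha+\theta}\Big(\frac\theta{\alpha+\theta}\Big)^\theta .$$

The rate $r_n$ has the order of the minimax rate of Rivoirard (2006). For $q>p$, let

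$$a_j(\lambda)=j_\lambda^{-p/q}\big(\chi(j/j_\lambda)/\kappa\big)^{p/(q-p)}\,\mathbb 1_{j\le\rho j_\lambda}.$$

Comparing sums with integrals gives, as $\lambda\to0$,

$$\sum_ja_j(\lambda)^{q/p}=1+O(1/j_\lambda),\qquad j_\lambda^{-\theta}\sum_j\chi(j/j_\lambda)a_j(\lambda)\longrightarrow\kappa. \tag{4}$$

**The prior $\pi_*$.** Fix a large integer $i_0$. For $i\ge i_0$, let $\delta_i=1/\log\log i$ and let $J_i$ be the set of integers $j$ such that $1+\delta_i\le j/\log_2i\le\rho-\delta_i$. When $q=p$, keep only the largest of them. For $j\in J_i$, define the Pareto quantiles

$$b_{j,i}=Ci^{-1/p}\ \text{ if }q=p,\qquad b_{j,i}=C\big((1-\delta_i)\,a_j(i^{-1/p})\big)^{1/p}\,i^{-1/p}\ \text{ if }q>p .$$

To each pair $(j,i)$ we assign a block of $M_{j,i}=\lfloor2^j/(ij)\rfloor$ positions at resolution $j$. The blocks can be taken disjoint, since $\sum_{2\le i\le2^j}1/(ij)<1$. Under $\pi_*$, each block has one coefficient equal to $b_{j,i}$, at a uniform position chosen independently of the other blocks. All other coefficients are zero.

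**The procedure $\hat f^*$.** Let $\tau_j=(2\log2\,(j-j_\varepsilon)_+)^{1/2}$ and $h_n=(\log n)^{1/4}$. The estimator $\hat f^*_n$ keeps $y_{jk}$ if $j\le\rho j_\varepsilon$ and $|y_{jk}|>\varepsilon(\tau_j+h_n)$. It sets the other coefficients to zero.

We say that $g(\lambda)\to\ell$ *in logarithmic mean* if $\int_x^{1/2}|g(\lambda)-\ell|\,d\lambda/\lambda=o(\log(1/x))$ as $x\to0$.

**Theorem 3.** *We have*

$$V(\Theta_*,\underline\Phi)=V(\Theta_*,\widetilde\Phi)=V_*,\qquad\text{where}\quad V_*=\frac p{2-p}\,\kappa .$$

*More precisely:*

1. *The prior $\pi_*$ is carried by $\Theta_*$, and every procedure satisfies $\underline\Phi(R(\hat f,f))\ge V_*$ for $\pi_*$-almost every $f$.*
2. *For every $f\in\Theta_*$, we have $\widetilde\Phi(R(\hat f^*,f))\le V_*$.*
3. *If $f\in\Theta_*$ and $\underline\Phi(R(\hat f^*,f))=V_*$, then, in logarithmic mean,*
$$\Big(\frac\lambda C\Big)^p\sum_jN(j,\lambda)\to1\ \ \text{if }q=p,\qquad\sum_j\Big|\Big(\frac\lambda C\Big)^pN(j,\lambda)-a_j(\lambda)\Big|^{q/p}\to0\ \ \text{if }q>p .$$
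4. *If $f\in\Theta_*\cap\mathcal B_{s,p,q}(C)$, then $R_n(\hat f^*_n,f)=o(r_n)$.*

By the third point, the coefficients of a worst signal must have a Pareto tail of index $p$. When $q>p$, their allocation among resolutions is also determined.

The truncated Pareto priors of Johnstone (1994) and Rivoirard (2006) produce the factor $2/(2-p)$ where we find $p/(2-p)$. The difference is the contribution of their atom at the threshold. A fixed signal cannot keep such an atom as the threshold moves.

### 4.4 Scope of the results

The proof of Theorem 1 uses the Gaussian model only through Lemmas 1 and 2 below. It therefore extends to density estimation with Kullback–Leibler loss, when the densities on $[0,1]$ and their estimates take values in some $[1/b,b]$ and compactness refers to $L_1$. Lemma 1 becomes the chain rule for relative entropy, with predictive densities in place of posterior means. Lemma 2 follows from the same equicontinuity argument.

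We do not treat the non-quadratic Besov losses considered by Rivoirard (2006), for which Lemma 1 is not available. Our criteria ignore risks of order $\log^2n/n$. For $q<p$ and for the regular zone, Theorem 1 applies, but we do not compute the constant.

## 5 Proofs of Theorems 1 and 2

The idea is to work with pairs formed by a signal and a target risk sequence. An estimator at level $n$ covers the pairs whose $n$-th target it beats. Either the pairs with bad targets can be covered economically, and aggregation gives a good procedure, or they carry a measure that no estimator can cover.

### 5.1 A covering alternative

The following result is of Frostman type. The use of weighted coverings and of the Hahn–Banach theorem comes from Howroyd (1995). Because a polynomial loss in the weights is harmless for us, we can measure coverings in a reflexive norm, as in the capacities of Meyers (1970).

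We use Choquet's theorem in the following form (Kechris (1995), Theorem 30.13). Let $\gamma$ be a bounded, nonnegative, monotone function on the subsets of a Polish space. Suppose that $\gamma$ is continuous along increasing sequences of sets, and that $\gamma(F)=\inf\{\gamma(O):O\supset F,\ O\text{ open}\}$ for compact $F$. Then $\gamma(\mathcal Z)=\sup\{\gamma(F):F\subset\mathcal Z,\ F\text{ compact}\}$ for every analytic set $\mathcal Z$.

**Proposition 1.** *Let $\mathcal Z$ be an analytic subset of a Polish space. For each $n\ge1$, let $(A_{n,i})_{i\in I_n}$ be a finite nonempty family of open sets. Then at least one of the following holds.*

*(a) There are probabilities $w_n$ on $I_n$ such that every $z\in\mathcal Z$ satisfies $w_n\{i:z\in A_{n,i}\}\ge n^{-4}$ for infinitely many $n$.*

*(b) There is a probability $\mu$ on a compact subset of $\mathcal Z$ such that $\max_i\mu(A_{n,i})=O(n^{-2})$.*

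**Proof:** For a real array $x=(x_{n,i})$, set

$$\|x\|_*^2=\sum_nn^{-4}\Big(\sum_i|x_{n,i}|\Big)^2 .$$

The resulting Banach space is an $l_2$-sum of finite dimensional spaces, so it is reflexive. For $x\ge0$, the function $U_x=\sum_{n,i}x_{n,i}\mathbb 1_{A_{n,i}}$ is lower semicontinuous. We say that $x\ge0$ *covers* $E$ if $U_x\ge1$ on $E$, and we put

$$\gamma(E)=\inf\{\|x\|_*:\ x\text{ covers }E\}.$$

This set function is monotone. It is outer regular, because if $x$ covers $E$, then $x/(1-\delta)$ covers the open set $\{U_x>1-\delta\}\supset E$.

Let $E_k\uparrow E$ and suppose that $g=\lim\gamma(E_k)$ is finite. Choose $x^k$ covering $E_k$ with $\|x^k\|_*\le g+1/k$. These two properties are preserved if $x^k$ is replaced by a convex combination of the $x^l$, $l\ge k$. By reflexivity and Mazur's lemma, we may therefore assume that $(x^k)$ converges in norm. Given $\delta>0$, extract a subsequence such that

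$$\|x^{k_1}\|_*\le g+\delta,\qquad\sum_l\|x^{k_{l+1}}-x^{k_l}\|_*\le\delta .$$

The array $x^{k_1}+\sum_l|x^{k_{l+1}}-x^{k_l}|$ dominates every $x^{k_l}$, so it covers $E$. Its norm is at most $g+2\delta$. Hence $\gamma(E)=g$, and Choquet's theorem applies to $\min(\gamma,1)$.

Suppose first that $\gamma(\mathcal Z)=0$. Adding coverings of norms at most $2^{-k}$, $k\ge1$, we obtain $x\ge0$ with $\|x\|_*\le1$ and $U_x=\infty$ on $\mathcal Z$. Since $\sum_ix_{n,i}\le n^2$, there are probabilities $w_n$ with $w_n(i)\ge n^{-2}x_{n,i}$. For $z\in\mathcal Z$, the series with terms $\sum_ix_{n,i}\mathbb 1_{A_{n,i}}(z)$ diverges, so infinitely many of its terms exceed $n^{-2}$. This gives (a).

Otherwise, there are a compact $F\subset\mathcal Z$ and $g>0$ with $\gamma(F)>g$. Let $\mathcal C$ be the set of $h\in C(F)$ such that $h\le U_x$ on $F$ for some $x\ge0$ with $\|x\|_*\le g$. It is convex and does not meet the open convex set $\{h:\min_Fh>1\}$, so a nonzero continuous linear functional separates them. This functional is bounded below on the second set, hence it is positive. After normalization, it is a probability $\mu$ on $F$ such that $\int h\,d\mu\le1$ for all $h\in\mathcal C$. On $F$, the function $gn^2\mathbb 1_{A_{n,i}}$ is an increasing limit of elements of $\mathcal C$. Thus $\mu(A_{n,i})\le1/(gn^2)$, which is (b). □

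### 5.2 Aggregation and Bayes procedures

Fix $n\ge8$ and put $\Delta=n-n^-=n/\log n$. For $n^-\le t\le n$, let

$$\Lambda_t(g)=\exp\big(\langle g,X_t-X_{n^-}\rangle-(t-n^-)\|g\|^2/2\big),\qquad\Lambda=\Lambda_n .$$

If an estimator $d$ depends only on the path up to time $n^-$, then

$$\mathbb E_f\log\frac{\Lambda(f)}{\Lambda(d)}=\frac\Delta2\,\mathbb E_f\|d-f\|^2. \tag{5}$$

The next lemma is the progressive mixture argument (Yang and Barron (1999), Catoni (2004)), combined with the identity of Verdú (2010).

**Lemma 1.** *Let $\nu$ be a random probability on $l_2$ with bounded support, depending only on the path up to time $n^-$. Let $g_t$ be the mean of the probability proportional to $\Lambda_t\nu$, and let $d_\nu=\mathbb E[\Delta^{-1}\int_{n^-}^ng_t\,dt\mid X_n]$. Then, for all $f$,*

$$R_n(d_\nu,f)\le\frac2\Delta\,\mathbb E_f\log\frac{\Lambda(f)}{\int\Lambda\,d\nu}.$$

**Proof:** Condition on the path up to $n^-$. Itô's formula gives

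$$d\log\frac{\Lambda_t(f)}{\int\Lambda_t\,d\nu}=\langle f-g_t,dW_t\rangle+\frac12\|f-g_t\|^2dt .$$

The stochastic integral is centered because $g_t$ is bounded. Take expectations and apply Jensen's inequality. □

Consider finitely many estimators $d_i$ of levels at most $n^-$, with weights $w(i)$ summing to one, and take $\nu=\sum_iw(i)\delta_{d_i}$. For any set $S$ of indices with $w(S)>0$, concavity gives

$$\log\int\Lambda\,d\nu\ge\log w(S)+\sum_{i\in S}\frac{w(i)}{w(S)}\log\Lambda(d_i).$$

By Lemma 1 and (5), the aggregate satisfies, for all $f$ and all such $S$,

$$R_n(d_\nu,f)\le\max_{i\in S}\mathbb E_f\|d_i-f\|^2+\frac{2\log n}n\log\frac1{w(S)}. \tag{6}$$

We next show that the Bayes procedure is almost surely as good as any other. The argument is in the spirit of Barron and Hengartner (1998).

**Proposition 2.** *For every prior $\pi$ and every procedure $\hat f$, we have $R(\hat f^\pi,f)\preceq R(\hat f,f)$ for $\pi$-almost every $f$.*

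**Proof:** Let $\nu$ be the posterior at time $n^-$, so that $d_\nu=\hat f^\pi_n$. For $m\le n^-$, set

$$\xi_{m,n}(f)=\mathbb E_f\Big[\frac{\Lambda(\hat f_m)}{\int\Lambda\,d\nu}\Big].$$

Lemma 1, (5) and Jensen's inequality give

$$R_n(\hat f_n^\pi,f)\le R_m(\hat f_m,f)+\frac2\Delta\log\xi_{m,n}(f).$$

When $f$ is drawn from $\pi$, the conditional density of the increments on $[n^-,n]$, given the past, is $\int\Lambda\,d\nu$ with respect to their law under pure noise. Hence $\int\xi_{m,n}\,d\pi=1$. By Markov's inequality and the Borel–Cantelli lemma, $\pi$-almost surely $\max_{m\le n^-}\xi_{m,n}\le n^3$ for all large $n$. This gives (1) with $K=6$. □

**Lemma 2.** *Let $\mathcal K\subset l_2$ be compact and let $n\ge1$. There is a finite set $\mathcal D$ of estimators at level $n$, with continuous risk functions, such that for each estimator $d'$ some $d\in\mathcal D$ satisfies $R_n(d,\cdot)\le R_n(d',\cdot)+1/n$ on $\mathcal K$.*

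**Proof:** Projection onto a closed ball containing $\mathcal K$ does not increase the risk on $\mathcal K$. The total variation distance between the laws of $y$ under $f$ and $g$ is at most $\sqrt n\|f-g\|$. So the risks of estimators with values in this ball are uniformly bounded and uniformly Lipschitz on bounded sets. Ascoli's theorem concludes. □

### 5.3 Proof of Theorem 1

Choose increasing compact sets $\mathcal K_n$ whose union contains $\Theta$, and let $\mathcal D_n$ be given by Lemma 2 for $\mathcal K_n$. Fix $c<V(\Theta,\Phi)$. We apply Proposition 1 in $l_2\times[0,\infty)^{\mathbb N}$ to

$$\mathcal Z=\{(f,v):\ f\in\Theta,\ \Phi(f,v)>c\},\qquad A_{n,d}=\{(f,v):\ R_n(d,f)<v_n\},\quad d\in\mathcal D_n .$$

The set $\mathcal Z$ is analytic and the sets $A_{n,d}$ are open.

Suppose that (a) holds. For $f\in\Theta$, define

$$v_m(f)=\min\big\{a\ge0:\ w_m\{d\in\mathcal D_m:R_m(d,f)\le a\}\ge m^{-4}\big\}.$$

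Since $\mathcal D_m$ is finite, $w_m\{d:R_m(d,f)<v_m(f)\}<m^{-4}$ for every $m$. By (a), the pair $(f,v(f))$ is not in $\mathcal Z$. In other words, $\Phi(f,v(f))\le c$.

Let $\hat f_n$ be the aggregate of all $d\in\mathcal D_m$, $m\le n^-$, with weights $w_m(d)/\lfloor n^-\rfloor$. By (6),

$$R_n(\hat f_n,f)\le v_m(f)+10\frac{\log^2n}n\qquad\text{for all }m\le n^- .$$

So $R(\hat f,f)\preceq v(f)$, and $\Phi(f,R(\hat f,f))\le c$ for all $f\in\Theta$. This contradicts $c<V(\Theta,\Phi)$.

Therefore (b) holds. The first marginal $\pi$ of $\mu$ is a prior on $\Theta$. Choose $d_n\in\mathcal D_n$ associated with $\hat f^\pi_n$ by Lemma 2. By the Borel–Cantelli lemma, $\mu$-almost every $(f,v)$ belongs to only finitely many sets $A_{n,d_n}$. Also, $f\in\mathcal K_n$ for large $n$. Hence, $\mu$-almost surely,

$$v_n\le R_n(\hat f^\pi_n,f)+1/n\qquad\text{for all large }n .$$

For any procedure $\hat f$, Proposition 2 then gives $v\preceq R(\hat f,f)$, $\mu$-almost surely. It follows that $\Phi(f,R(\hat f,f))\ge\Phi(f,v)>c$, which proves (2).

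For every prior on $\Theta$, the infimum over procedures of the integral is at most $V(\Theta,\Phi)$. Together with (2), this gives the first equality of the theorem. The second follows from Proposition 2.

Finally, take procedures $\hat f^k$ whose suprema over $\Theta$ tend to $V(\Theta,\Phi)$. At level $n$, aggregate the $\hat f^k_m$, for $k\le n$ and $m\le n^-$, with equal weights. By (6), the resulting procedure satisfies $R(\hat f,f)\preceq R(\hat f^k,f)$ for all $k$ and all $f$. So it attains the infimum. □

### 5.4 Proof of Theorem 2

The function $\psi_t$ was used by Haussler and Opper (1997) to bound cumulative risks. For the first point we use a tempered posterior, as in Zhang (2006).

Let $\hat f_n$ be the mean of the probability proportional to $L_n^{1/2}\pi$. Put $t=n/16$ and

$$\ell(g)=\Big(\frac{L_n(g)}{L_n(f)}\Big)^{1/2}=\exp\Big(\frac12\langle g-f,W_n\rangle-4t\|g-f\|^2\Big),$$

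so that $\mathbb E_f\ell(g)=e^{-2t\|g-f\|^2}$. By Jensen's inequality,

$$t\|\hat f_n-f\|^2\le\log\int e^{t\|g-f\|^2}\ell(g)\,d\pi(g)-\log\int\ell\,d\pi .$$

By Jensen's inequality again, the first logarithm has expectation at most $-\psi_t(f)$, and the second has expectation at least $-\psi_{4t}(f)$. Thus

$$tR_n(\hat f_n,f)\le\psi_{4t}(f)-\psi_t(f)\le3tG_t(\pi,f).$$

For the second point, let $\hat f$ be any procedure and set

$$F(x,f)=\exp\big(\psi_{2n}(x)-2n\|x-f\|^2\big),\qquad\xi_n(f)=\int\mathbb E_gF(\hat f_n,f)\,d\pi(g).$$

For every $x$ we have $\int F(x,f)\,d\pi(f)=1$, so $\int\xi_n\,d\pi=1$. Hence, $\pi$-almost surely, $\xi_n\le n^2$ for all large $n$.

The inequality $\|g-x\|^2\ge\frac12\|g-f\|^2-\|x-f\|^2$ gives $\log F(x,f)\ge\psi_n(f)-4n\|x-f\|^2$. A change of measure and Jensen's inequality give

$$\mathbb E_gF(\hat f_n,f)\ge\exp\Big(\mathbb E_f\log F(\hat f_n,f)-\frac n2\|g-f\|^2\Big).$$

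Integrating in $g$, we get

$$\log\xi_n(f)\ge\psi_n(f)-\psi_{n/2}(f)-4nR_n(\hat f_n,f)\ge\frac n2G_n(\pi,f)-4nR_n(\hat f_n,f),$$

which proves the second point.

Since $G_t$ is nonincreasing, the second point yields $(G_n/8)_n\preceq R(\hat f,f)$ almost surely, hence the lower bound in (3). Likewise, the procedure of the first point satisfies $R(\hat f,f)\preceq(3G_{n/16})_n$. Applying this to the priors of (2) gives the upper bound. □

## 6 Appendix: Proof of Theorem 3

Here $K$ denotes constants depending only on $p,q,\eta$ and $C$. Since $\underline\Phi\le\widetilde\Phi$, the formula for the values follows from points 1 and 2. We shall use that $2sp=2-p$ and $\varepsilon^{2-p}j_\varepsilon^\theta=o(r_n)$.

### 6.1 The risk of $\hat f^*$

Let $f\in\Theta_*$. Hölder's inequality and the smoothness constraint give, for $J\ge0$ and $0<\lambda<1$,

$$\sum_{j\le J}N(j,\lambda)\le(J+1)^\theta\Big(\frac C\lambda\Big)^p,\qquad\lambda^2\sum_{j>\rho j_\lambda}N(j,\lambda)\le\sum_{j>\rho j_\lambda}\sum_k\beta_{jk}^2\le K\lambda^{2-p}. \tag{7}$$

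We say that $\beta_{jk}$ is *lost at level* $n$ if $j\le\rho j_\varepsilon$ and $\varepsilon<|\beta_{jk}|\le\varepsilon(\tau_j+2h_n)$. Let $E_n$ be the sum of the squares of the lost coefficients.

**Lemma 3.** $R_n(\hat f^*_n,f)\le E_n+o(r_n)$.

**Proof:** By (7), the resolutions $j>\rho j_\varepsilon$ contribute $o(r_n)$. For the other ones, put $\zeta=\beta_{jk}/\varepsilon$ and $t=\tau_j+h_n$, so that $t\le K\sqrt{\log n}$. The risk of the coordinate, divided by $\varepsilon^2$, is

$$\zeta^2\,\mathbb P(|\zeta+z|\le t)+\mathbb E\,z^2\mathbb 1_{|\zeta+z|>t}.$$

If $|\zeta|>t+h_n$, the first term is at most $\zeta^2e^{-(|\zeta|-t)^2/2}$, which is at most $1$ for large $n$. So the sum is bounded by

$$\zeta^2\mathbb 1_{|\zeta|\le t+h_n}+2\cdot\mathbb 1_{|\zeta|>1}+\mathbb E\,z^2\mathbb 1_{|z|>t-1}.$$

We multiply by $\varepsilon^2$ and sum over the coordinates. The middle term gives $O(\varepsilon^{2-p}j_\varepsilon^\theta)$ by (7). Since $2^je^{-\tau_j^2/2}\le\varepsilon^{-p}$, the last term gives at most

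$$K\varepsilon^{2-p}(\log n)^{3/2}e^{-(h_n-1)^2/2}=o(r_n).$$

The first term gives $E_n$ plus the contribution of the coefficients with $|\beta_{jk}|\le\varepsilon$. That contribution is at most $\int_0^\varepsilon2\lambda\sum_{j\le\rho j_\varepsilon}N(j,\lambda)\,d\lambda=O(\varepsilon^{2-p}j_\varepsilon^\theta)$. □

**Proof of point 4.** Lost coefficients are at most $K\varepsilon\sqrt{\log n}$ in absolute value. So, for any fixed $j_0$, Hölder's inequality gives

$$E_n\le K2^{j_0}\varepsilon^2\log n+Kr_n\Big(\sum_{j\ge j_0}\Big(\sum_k|\beta_{jk}|^p\Big)^{q/p}\Big)^{p/q}.$$

Divide by $r_n$, then let $n\to\infty$ and $j_0\to\infty$. □

**Proof of point 2.** Define

$$H(\lambda)=\Big(\frac\lambda C\Big)^pj_\lambda^{-\theta}\sum_j\chi(j/j_\lambda)N(j,\lambda).$$

We claim that, as $T\to\infty$,

$$\frac1{\log T}\sum_{2\le n\le T}\frac{R_n(\hat f^*_n,f)}{nr_n}\le\frac p{2-p}\cdot\frac1{\log\sqrt T}\int_{1/\sqrt T}^{1/2}H(\lambda)\frac{d\lambda}\lambda+o(1). \tag{8}$$

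Consider a coefficient of size $b$ at resolution $j$. If it is lost at level $n$, then $\varepsilon<b\le K\varepsilon\sqrt{\log n}$. So $j_\varepsilon\sim j_b$ as $b\to0$, uniformly in $j$ and in such $n$. Since $p\log n=2j_\varepsilon\log2$, these levels satisfy

$$n^\alpha\le b^{-2\alpha}(2j_b\log2)^\alpha\big(\chi(j/j_b)+o(1)\big),\qquad r_n\sim C^pn^{-\alpha}(2j_b\log2)^\alpha j_b^\theta .$$

As $\sum_{n\le x}n^{\alpha-1}\le x^\alpha/\alpha$, the total contribution of this coefficient to $\sum_nE_n/(nr_n)$ is at most

$$\frac1\alpha\Big(\frac bC\Big)^pj_b^{-\theta}\big(\chi(j/j_b)+o(1)\big).$$

Given $\delta>0$, choose $u\in(0,1)$ such that $u^p(\|\chi\|_\infty+\delta)\le\delta/2$. For $b$ below some $\lambda_0\le1/2$, the last quantity is at most

$$\frac p\alpha\int_{ub}^b\Big(\frac\lambda C\Big)^pj_\lambda^{-\theta}\big(\chi(j/j_\lambda)+\delta\big)\frac{d\lambda}\lambda .$$

Only coefficients with $b>1/\sqrt T$ are lost at some level $n\le T$. Those with $b\ge\lambda_0$ are finitely many, and each is lost at finitely many levels. Summing over the coefficients and using (7), we get

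$$\sum_{2\le n\le T}\frac{E_n}{nr_n}\le\frac p\alpha\int_{u/\sqrt T}^{\lambda_0}\big(H(\lambda)+K\delta\big)\frac{d\lambda}\lambda+O(1).$$

By (7), $H$ is bounded on $(0,1/2]$. Since $\delta$ is arbitrary, Lemma 3 gives (8).

Now let $x(\lambda)=((\lambda/C)^pN(j,\lambda))_j$. The weak Besov constraint reads $\|x(\lambda)\|_{q/p}\le1$. By Hölder's inequality,

$$H(\lambda)\le\kappa\|x(\lambda)\|_{q/p}+o(1)\le\kappa+o(1)\qquad\text{as }\lambda\to0. \tag{9}$$

When $q>p$, we have used that the resolutions $j>\rho j_\lambda$ contribute $O(j_\lambda^{-\theta})$ to $H$, by (7). Point 2 follows from (8) and (9). □

**Proof of point 3.** Under the assumption, (8) and (9) force $H\to\kappa$, and then $\|x\|_{q/p}\to1$, in logarithmic mean. This is the assertion for $q=p$.

For $q>p$, consider the linear functional on $l_{q/p}$ with coefficients $\kappa^{-1}j_\lambda^{-\theta}\chi(j/j_\lambda)\mathbb 1_{j\le\rho j_\lambda}$. Its norm tends to $1$. By (4), so do its value at $a(\lambda)$ and the norm of $a(\lambda)$. Its value at $x(\lambda)$ tends to $1$ in logarithmic mean. Hence $\|x+a\|_{q/p}\to2$ in logarithmic mean. By uniform convexity of $l_{q/p}$, we get $\|x-a\|_{q/p}\to0$ in the same sense. □

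### 6.2 The prior $\pi_*$ is carried by $\Theta_*$

We first check the smoothness constraint. If $j\in J_i$, then $i\le2^j$, so $\delta_i\ge1/\log j$ and $i\ge2^{j/(\rho-1/\log j)}$. Since $b_{j,i}\le Ki^{-1/p}$,

$$\sum_k\beta_{jk}^2\le K2^{-2sj/(\rho-1/\log j)}=o(2^{-2j\eta}).$$

Only resolutions $j\ge\log_2i_0$ are occupied, so the constraint holds for large $i_0$.

The weak Besov constraint is immediate when $q=p$. Let $q>p$, let $\lambda$ be small, and put $I=(C/\lambda)^p$. If $b_{j,i}>\lambda$, then

$$i<(1-\delta_i)\,a_j(i^{-1/p})\,I\le I .$$

It follows that $\delta_i\ge\delta_I=1/\log\log I$ and $j\le\rho j_\lambda$. If moreover $i>I/j_\lambda^2$, then $\log_2i=j_\lambda+O(\log j_\lambda)$. As $\chi^{p/(q-p)}$ is Hölder continuous, we then have $a_j(i^{-1/p})\le a_j(\lambda)+Kj_\lambda^{-p/q-\sigma}$ for some $\sigma\in(0,1)$. Therefore, including the indices $i\le I/j_\lambda^2$,

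$$\frac{N(j,\lambda)}I\le(1-\delta_I)\,a_j(\lambda)+Kj_\lambda^{-p/q-\sigma}\,\mathbb 1_{j\le\rho j_\lambda}.$$

By (4), $\|x(\lambda)\|_{q/p}\le1-\delta_I+Kj_\lambda^{-\sigma}$. This is at most $1$ for $\lambda$ below some $\lambda_1$, which does not change when $i_0$ is increased. For large $i_0$, no coefficient exceeds $\lambda_1$, so the constraint holds for every $\lambda$.

### 6.3 The lower bound

Fix a small $\delta>0$. We call the block $(j,i)$ *hidden at level* $n$ if

$$\varepsilon^{-p}(\log n)^{-3}\le i\le\varepsilon^{-p}\qquad\text{and}\qquad b_{j,i}^2\le2(1-\delta)\varepsilon^2\log M_{j,i}.$$

Let $B_n$ be the sum of the $b_{j,i}^2$ over the hidden blocks.

Suppose that $q>p$ and $1+\delta\le j/j_\varepsilon\le\rho-\delta$. For large $n$, and uniformly in the above range of $i$, we have

$$j\in J_i,\qquad b_{j,i}\sim C(a_j(\varepsilon)/i)^{1/p},\qquad2\log M_{j,i}\sim\tau_j^2 .$$

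So the block is hidden as soon as $i\ge(1+o(1))i_j$, where

$$i_j=C^pa_j(\varepsilon)\big((1-\delta)\varepsilon^2\tau_j^2\big)^{-p/2}\asymp\varepsilon^{-p}(\log n)^{-p/q-p/2}.$$

This index lies in the allowed range and is $o(\varepsilon^{-p})$. Summing over $i$, resolution $j$ contributes to $B_n$ at least

$$(1+o(1))\frac p{2-p}\,i_j(1-\delta)\varepsilon^2\tau_j^2=(1+o(1))\frac p{2-p}(1-\delta)^\alpha\,r_n\,j_\varepsilon^{-\theta}\chi(j/j_\varepsilon)\,a_j(\varepsilon).$$

When $q=p$, there is one block for each $i$, with $2\log M_{j,i}\sim p(\rho-1)\log n$, and the same sum gives $(1+o(1))(1-\delta)^\alpha V_*r_n$. Using (4) when $q>p$, we obtain in both cases

$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ B_n/r_n\ge V_* . \tag{10}$$

Let $\hat f$ be any procedure and draw $f$ from $\pi_*$. Consider a hidden block with amplitude $b$ and size $M$. We say that it is *found* if the squared error of $\hat f_n$ on it is less than $(1-\delta)^2b^2$. In that case, the estimate has norm at most $2b$ on the block and exceeds $\delta b$ at the true position. So this position belongs to a list of at most $4/\delta^2$ positions determined by the data.

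Given the data, the positions in different blocks are independent. A block is found with conditional probability at most $4/\delta^2$ times its largest posterior weight. These weights are independent across blocks, and each has expectation

$$\mathbb P\Big(\frac b\varepsilon+z_1\ge\max_{2\le k\le M}z_k\Big).$$

This tends to $0$ uniformly over hidden blocks, because $M\to\infty$ uniformly and $b/\varepsilon\le(2(1-\delta)\log M)^{1/2}$. For large $n$ it is at most $\delta^3/4$.

Let $S_n$ be the sum of the $b^2$ over the found blocks. Let $\bar b^2\le K\varepsilon^2\log n$ be the largest $b^2$ among hidden blocks. Since $e^x-1\le2x$ on $[0,1]$,

$$\mathbb E\,e^{S_n/\bar b^2}\le\prod_{\text{hidden}}\Big(1+2\delta\frac{b^2}{\bar b^2}\Big)\le e^{2\delta B_n/\bar b^2},\qquad\text{so}\qquad\mathbb P(S_n>3\delta B_n)\le e^{-\delta B_n/\bar b^2}.$$

By (10), $B_n/\bar b^2\ge n^{p/4}$ for large $n$, so these probabilities are summable. By Fubini's theorem, $\mathbb P_f(S_n>3\delta B_n)\to0$ for $\pi_*$-almost every $f$. For such $f$, the hidden blocks that are not found give

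$$R_n(\hat f_n,f)\ge(1-o(1))(1-\delta)^2(1-3\delta)B_n .$$

Letting $\delta\to0$ along a sequence and using (10) proves point 1. □
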